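# Sharp Lifetimes of Emergent Prethermal Symmetries in the Laboratory Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

A static field of strength $\nu$ gives a local Hamiltonian an emergent symmetry that survives for an almost exponentially long time. The symmetry holds in a slightly rotated frame, whereas states are prepared and measured in the laboratory frame. We determine how long the rotation can be ignored. On a $d$-dimensional lattice, the worst-case error of the symmetric effective dynamics on a local observable grows as $t^d/\nu$ for arbitrary states and as $t^{d/2}/\nu$ for product states. For randomly oriented product states it stays of order $1/\nu$ throughout the prethermal window. No other symmetric Hamiltonian does better. In particular, Theorem 3.3 of Abanin, De Roeck, Ho, and Huveneers, which asserts an operator-norm error $O(1/\nu)$ throughout that window, is false, already for the transverse-field Ising chain. As an application, we consider the defect qubit used in static-field Hamiltonian learning. Its guaranteed coherence time first grows exponentially with the radius of the field region. At a radius of order $\nu^{2/d}$, it collapses to $\Theta(\nu^{2/d})$.

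## 1 Introduction

This work concerns the accuracy of prethermal effective Hamiltonians. When a local Hamiltonian $H$ is placed in a strong static field $\nu N$, the charge $N$ becomes approximately conserved. Abanin, De Roeck, Ho, and Huveneers (ADHH) [1] made this precise by constructing a quasi-local unitary $Y$ with

$$Y(\nu N+H)Y^\dagger=\nu N+\widehat D+\widehat V,\qquad [\widehat D,N]=0. \tag{1.1}$$

The local strength of $\widehat V$ is $O((2/3)^{n_*})$, where $n_*=\Theta(\nu/\log^3\nu)$.

Shin, Lee, Marvian, and Tong [2] recently used this symmetry for Heisenberg-limited Hamiltonian learning. They apply a field in a ball around a defect qubit and read a transition energy from its Ramsey signal. That energy is defined by a reference model with a field on every qubit, but the experiment never uses this field. They also note, in a footnote, that they avoid [1, Theorem 3.3] because they could not verify a step of its proof.

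That theorem says that $Y$ can be dropped. For every local $O$ and $0<r<\log(3/2)/(d+1)$, it asserts that

$$\big\|e^{it(\nu N+H)}Oe^{-it(\nu N+H)}-e^{it(\nu N+\widehat D)}Oe^{-it(\nu N+\widehat D)}\big\|\le \frac{K}{\nu}\qquad\text{for }t\le e^{rn_*}, \tag{1.2}$$

with $K$ independent of $\nu$ and of the volume. We call this range of times the *prethermal window*. If (1.2) held, the reference model would itself give a clean Ramsey signal, and there would be no need to confine the field. This leads to our question:

> *For how long does a symmetric Hamiltonian describe what is seen in the laboratory frame, and what happens to the defect when the field region is enlarged?*

We answer both parts with matching upper and lower bounds. The unitary $Y$ rotates each qubit by an angle of order $1/\nu$. The dynamics can collect these small rotations from the $t^d$ qubits in the light cone and deliver their combined effect to one site. The resulting error follows the two scalings familiar from metrology [3]: it is linear in the number of qubits for entangled inputs, and grows as the square root for product inputs.

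### 1.1 Problem setup

Let $\Lambda\subset\mathbb Z^d$ be a box of qubits centered at the origin. As in [2], $H=\sum_a\lambda_aP_a$ is a sum of distinct Pauli operators of weight at most $q$ and diameter at most $r_0$, with $|\lambda_a|\le1$. Write $Q_j=|1\rangle\langle1|_j$ and $\sigma_j^+=(\sigma_j^-)^\dagger=|1\rangle\langle0|_j$. The charge is $N=\sum_jw_jQ_j$ with integer weights. It is supported on the nonempty set $B=\{j:w_j\ne0\}$. Other signed Pauli axes reduce to this case by single-qubit Clifford rotations.

Set $G=\nu N+H$ and $\widehat G=\nu N+\widehat D$. A *local observable* $O$ has norm at most one and is supported within a fixed distance of the origin. It need not be Hermitian. Denote its Heisenberg evolutions under $G$ and $\widehat G$ by $O(t)$ and $\widehat O(t)$, for $t\ge0$. We measure $\Delta=O(t)-\widehat O(t)$ in three ways:

$$\mathcal E_{\rm all}=\|\Delta\|,\qquad \mathcal E_{\rm prod}=\sup_{\psi\text{ product}}|\langle\psi|\Delta|\psi\rangle|,\qquad \mathcal E_{\rm rand}=\big(\mathbb E_\psi|\langle\psi|\Delta|\psi\rangle|^2\big)^{1/2}.$$

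In the last expression, each qubit is drawn independently and uniformly from the six Pauli eigenstates.

Our lower bounds apply to every *symmetric Hamiltonian*, meaning any Hermitian $G'$ with $[G',N]=0$. It may be nonlocal and may depend on $H$, $\nu$, and $t$. We write $O'(t)=e^{itG'}Oe^{-itG'}$.

The positive constants $c,C,t_0,\nu_0$ depend only on $d,q,r_0$, the support radius of $O$, and the fixed exponent $r$. We always assume $\nu\ge\nu_0$.

### 1.2 Main result

**Theorem 1.1 (Main result, informal).** *Let $q,r_0$ exceed constants depending on $d$, and let $t\ge t_0$ lie in the prethermal window. The worst-case errors incurred up to time $t$ are*

$$\mathcal E_{\rm all}=\Theta\big(\min\{1,t^d/\nu\}\big),\qquad \mathcal E_{\rm prod}=\Theta\big(\min\{1,t^{d/2}/\nu\}\big),\qquad \mathcal E_{\rm rand}=\Theta(1/\nu).$$

*The lower bounds hold against every symmetric Hamiltonian. They are attained with a uniform field by periodic Hamiltonians that do not depend on $\nu$ or $t$.*

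The formal statements are Theorems 4.1 and 5.2. The laboratory-frame description therefore lasts for a time $\nu^{1/d}$ on arbitrary states, $\nu^{2/d}$ on product states, and almost exponentially long on typical product states. Theorem 5.1 shows that (1.2) fails for the Ising chain, which belongs to the examples listed in [1, Section 3.4.2].

**Theorem 1.2 (Coherence of a defect, informal).** *Let $T_2(R,\nu)$ be the worst-case coherence time of the Ramsey experiment of [2] with a field region of radius $R$. Then*

$$T_2\ge e^{c\min\{R,\ \nu/\log^3\nu\}}\quad\text{if } C\le R\le c\nu^{2/d},\qquad T_2=\Theta(\nu^{2/d})\quad\text{if } C\nu^{2/d}\le R\le\infty.$$

The formal statement is Theorem 6.1. With the field on every qubit, guaranteeing coherence up to time $1/\varepsilon$ takes a strength $\nu=\Theta(\varepsilon^{-d/2})$. Confining the field, as in [2], lowers this requirement to a polylogarithm.

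**Remark 1.3 (Scope).** The proof of (1.2) in [1] removes $Y$ using $\|Y^\dagger OY-O\|=O(1/\nu)$. The same estimate is needed for the evolved observable, where it fails. The normal form (1.1), the dressed conservation laws, and the results of [1] on driven systems are unaffected, as are the theorems of [2]. Theorem 1.2 concerns one experiment with a fixed field pattern. It is not a lower bound on all learning protocols.

### 1.3 Comparison with previous works

| Work | Approximating Hamiltonian | States | Leading error |
|---|---|---|---|
| ADHH [1, Thm. 3.3] | $\widehat G$ | all | $1/\nu$ (refuted here) |
| Gong et al. [4] | leading-order projection | constrained subspace | $O(t^{d+1}/\nu)$ |
| Gallone [5] | $Y^\dagger\widehat GY$, not symmetric | all | $O(1/\nu)$ |
| Shin et al. [2, Thm. 3.6] | $\widehat G$ | all | $O(\lvert B\rvert/\nu)$ |
| **This work** | $\widehat G$ | all | $\Theta(t^d/\nu)$ |
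| **This work** | $\widehat G$ | product | $\Theta(t^{d/2}/\nu)$ |
| **This work** | $\widehat G$ | random product | $\Theta(1/\nu)$ |

*Table 1. Error bounds for local observables, omitting almost exponentially small remainders.*

Gong et al. [4] split the error into two frame rotations and an echo term, and bound these with the light cone. Our operator-norm upper bound is their argument carried to high order. The new statements are the other two upper bounds, the lower bounds, and the collapse of coherence. Gallone [5] obtains exponentially long accuracy with a dressed generator, which does not commute with $N$. Our lower bounds show that this loss of symmetry is unavoidable.

Our examples draw on spin lenses [6], spin-domino amplification [7], and Feynman's moving cursor [8]. Proposition 6.2 is a Kramers–Wannier dual form of the order-parameter decay found by Calabrese, Essler, and Fagotti [9]. We prove the bound we need directly.

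### 1.4 Outlook

Our examples that attain the exponents in $d\ge2$ use inhomogeneous states or couplings. The lifetime for homogeneous quenches in these dimensions remains open. So does the typical coherence time of the reference model under the random field axes of [2]. It would also be interesting to find the corresponding exponents for emergent symmetries of driven systems, which likewise hold in a rotated frame.

## 2 Technical overview

**Isolating the rotation.** Throughout the prethermal window, $\widehat O(t)$ is within $O(1/\nu)$ of $YO(t)Y^\dagger$. The problem is therefore to decide how sensitive $O(t)$ is to $Y$.

**Three notions of size.** Only the $O(t^d)$ terms of the generator of $Y$ inside the light cone matter. Their sum has norm $O(t^d/\nu)$, but its standard deviation in a product state is $O(t^{d/2}/\nu)$. A random product state detects essentially only Pauli strings of low weight. The rotation moves these by $O(1/\nu)$, however far $O(t)$ has spread.

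**Attaining the bounds.** A weak transverse field tilts the strong one, so the polarized state carries a spin wave of amplitude $1/\nu$ at every site. Suitable signs of the transverse field focus this wave onto the origin, with amplitude of order $t^{d/2}/\nu$. For arbitrary states, we instead build a Hamiltonian in which one flipped bit is copied to order $t^d$ sites.

**Dephasing the defect.** The field region starts with about $|B|/\nu^2$ dressed excitations. When this number is small, the region is most likely empty and shields the defect. Once it is of order one, the excitations can be focused onto the defect.

Section 3 collects the tools. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats the defect. Deferred proofs appear in the appendices.

## 3 Preliminaries

### 3.1 The prethermal effective Hamiltonian

An interaction $Z=\sum_XZ_X$ has components supported in connected sets $X$. Its local norm is

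$$\|Z\|_\kappa=\sup_j\sum_{X\ni j}e^{\kappa|X|}\|Z_X\|,\qquad\kappa\ge0.$$

Let $\langle Z\rangle_N$ be its charge-preserving part, taken componentwise. We use the ADHH recursion in the form given in [2]. Starting from $H_0=H$, set

$$D_s=\langle H_s\rangle_N,\quad V_s=H_s-D_s,\quad [A_s,\nu N]=-V_s,\quad H_{s+1}=e^{A_s}(\nu N+H_s)e^{-A_s}-\nu N,$$

where $A_s$ is anti-Hermitian and $\langle A_s\rangle_N=0$. Then (1.1) holds with $Y=e^{A_{n_*-1}}\cdots e^{A_0}$, $\widehat D=D_{n_*}$, and $\widehat V=V_{n_*}$. Put $\kappa_s=1/(1+\log(s+1))$ and $v_s=\|V_s\|_{\kappa_s}$.

**Lemma 3.1 ([1, Section 4.3]; [2, Appendix A]).** *Let $\|H\|_{\kappa_0}\le J$. For sufficiently large $\nu$ there is an integer $n_*=\Theta(\nu/\log^3\nu)$ such that, for $0\le s<n_*$,*

$$\|A_s\|_{\kappa_s}\le\frac{\pi v_s}{\nu},\qquad v_{s+1}\le\frac23v_s,\qquad v_{s+1}+\|D_{s+1}-D_s\|_{\kappa_{s+1}}\le\frac{C(s+2)^2v_s}{\nu}.$$

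*The constants depend only on $J$.*

In particular, for $s\ge1$,

$$\|A_0\|_{\kappa_0}\le\frac{Cv_0}{\nu},\quad \|A_s\|_{\kappa_s}\le\frac{Cv_0(2/3)^s}{\nu^2},\quad \|\widehat D-D_0\|_0\le\frac{Cv_0}{\nu},\quad \|\widehat V\|_0\le v_0(2/3)^{n_*}. \tag{3.1}$$

A component disjoint from $B$ commutes with $N$. Hence every nonzero component of $A_s$ or $V_s$ meets $B$, and

$$\|A_s\|\le|B|\,\|A_s\|_0,\qquad \|V_s\|\le|B|\,\|V_s\|_0. \tag{3.2}$$

Telescoping the product defining $Y$ gives, in any unitarily invariant norm,

$$\|YWY^\dagger-W\|=\|Y^\dagger WY-W\|\le\sum_s\|[A_s,W]\|. \tag{3.3}$$

### 3.2 Locality of evolved observables

Define the influence of site $j$ on $W$ by $\iota_j(W)=\max_{\alpha\in\{x,y,z\}}\|[\sigma_j^\alpha,W]\|$, and set $\mathcal I(W)=\sum_j\iota_j(W)$.

The Lieb–Robinson bound [10] applies to bounded, possibly time-dependent, finite-range interactions with arbitrary additional on-site terms. It gives

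$$\iota_j(O(t))\le C\min\{1,e^{v_{\rm LR}t-|j|}\},\qquad\text{and hence}\qquad \mathcal I(O(t))\le C(1+t)^d. \tag{3.4}$$

The velocity $v_{\rm LR}$ does not depend on the on-site terms, so it is independent of $\nu$.

**Lemma 3.2.** *For every operator $W$, the following hold.*

*(i) $\|[Z_X,W]\|\le2\|Z_X\|\sum_{j\in X}\iota_j(W)$. Thus $\|[Z,W]\|\le2\|Z\|_0\,\mathcal I(W)$.*

*(ii) If $A$ is an anti-Hermitian interaction and $\kappa>0$, then $\mathcal I(e^AWe^{-A})\le e^{4\|A\|_\kappa/\kappa}\,\mathcal I(W)$.*

For a Pauli expansion $W=\sum_PW_PP$, write $\|W\|_{\rm HS}^2=\sum_P|W_P|^2$. Let $|P|$ denote the weight of $P$.

**Lemma 3.3.** *If $W$ is a linear combination of Pauli strings of weight $w$, then for every interaction $A$ and $0<\kappa\le1$,*

$$\|[A,W]\|_{\rm HS}\le2(w+1)\kappa^{-2}\|A\|_\kappa\|W\|_{\rm HS}.$$

Both lemmas are proved in Appendix A.

## 4 Error bounds in the laboratory frame

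Put $m_t=\min\{|B|,(1+t)^d\}$ and $\rho_t=t\,m_t(2/3)^{n_*}$. In the prethermal window, $\rho_t=O(1/\nu)$.

**Theorem 4.1 (Laboratory-frame error).** *For every $H$, $N$, and $O$ as in Section 1.1, and every $t\ge0$,*

$$\mathcal E_{\rm all}\le C\Big(\frac{m_t}{\nu}+\rho_t\Big),\qquad \mathcal E_{\rm prod}\le C\Big(\frac{\sqrt{m_t}}{\nu}+\rho_t\Big),\qquad \mathcal E_{\rm rand}\le C\Big(\frac1\nu+\rho_t\Big).$$

*Proof.* The operator $\widetilde O(u)=YO(u)Y^\dagger$ evolves under $\widehat G+\widehat V$. By Duhamel's formula,

$$\|\widetilde O(t)-\widehat O(t)\|\le\|YOY^\dagger-O\|+\int_0^t\|[\widehat V,\widetilde O(u)]\|\,du.$$

The first term is at most $C/\nu$ by (3.1) and (3.3). Since $\sum_s\|A_s\|_{\kappa_s}/\kappa_s\le C/\nu$, Lemma 3.2(ii) and (3.4) give $\mathcal I(\widetilde O(u))\le C(1+u)^d$. Lemma 3.2(i) and (3.2) then bound the integral by $C\rho_t$. It remains to estimate

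$$\Delta'=YO(t)Y^\dagger-O(t).$$

**Arbitrary states.** By (3.2)–(3.4) and Lemma 3.2(i), $\|\Delta'\|\le Cm_t\sum_s\|A_s\|_0\le Cm_t/\nu$.

**Product states.** For $0\le u\le1$, let $W_u=e^{uA_0}O(t)e^{-uA_0}$. Since $A_0$ has finite range, $W_u$ is the evolution of $O$ under a time-dependent finite-range Hamiltonian. It therefore satisfies (3.4) with $t+1$ in place of $t$. The generators with $s\ge1$ contribute

$$\|YO(t)Y^\dagger-W_1\|\le\sum_{s\ge1}\|[A_s,W_1]\|\le Cm_t/\nu^2.$$

The remaining part is $W_1-W_0=\int_0^1[A_0,W_u]\,du$. Split $A_0=A'+A''$, where $A'$ collects the components that meet the ball of radius $2v_{\rm LR}(t+1)$. Outside this ball, $\iota_j(W_u)\le Ce^{-|j|/2}$. Thus $\|[A'',W_u]\|\le C/\nu$.

The operator $A'$ has at most $Cm_t$ nonzero components. Each has norm at most $C/\nu$ and overlaps at most $C$ others. Disjoint components are uncorrelated in a product state $\psi$, so

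$$|\langle\psi|[A',W_u]|\psi\rangle|\le2\big\|(A'-\langle\psi|A'|\psi\rangle)\psi\big\|\le C\sqrt{m_t}/\nu.$$

If $m_t\le\nu^2$, this bound absorbs the term $m_t/\nu^2$. Otherwise the claim follows from $\mathcal E_{\rm prod}\le2$.

**Random product states.** Let $\mathcal M$ multiply each Pauli string $P$ by $3^{-|P|/2}$. The standard identity $\mathbb E\,\langle P\rangle_\psi\langle P'\rangle_\psi=\delta_{PP'}3^{-|P|}$ gives

$$\mathbb E|\langle\psi|W|\psi\rangle|^2=\|\mathcal MW\|_{\rm HS}^2. \tag{4.1}$$

We use duality to move $Y$ onto the test operator. Since $\|O(t)\|_{\rm HS}\le1$,

$$\|\mathcal M\Delta'\|_{\rm HS}\le\sup_{\|W\|_{\rm HS}=1}\|Y^\dagger(\mathcal MW)Y-\mathcal MW\|_{\rm HS}\le\sum_s\sum_{w\ge0}\frac{2(w+1)\|A_s\|_{\kappa_s}}{3^{w/2}\kappa_s^2}\le\frac C\nu.$$

The middle step uses (3.3) and applies Lemma 3.3 to each weight component of $W$. ∎

The last bound is optimal for a simple reason. Take a uniform field, $H=\sum_j\sigma_j^x$, and $O=\sigma_0^-$. After half a precession period, $O(t)$ has a $\sigma_0^z$ coefficient of order $1/\nu$. No symmetric evolution of $\sigma_0^-$ has such a component, so (4.1) gives an error of at least $c/\nu$.

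## 5 Optimality

Throughout this section the field is uniform: $N=\sum_jQ_j$. Theorem 5.1 and the three lemmas of this section are proved in Appendix B.

### 5.1 Lower bounds

The Ising chains with couplings $\sigma^x\sigma^x$ and $\sigma^y\sigma^y$ are related by $e^{i\pi N/2}$. They therefore have the same $\widehat D$ at every order. Nevertheless, their evolutions of $\sigma_0^x$ become orthogonal when $t\gg\nu^2$.

**Theorem 5.1 (Ising chain).** *Let $d=1$, $H=\sum_j\sigma_j^x\sigma_{j+1}^x$, and $t\ge t_0$. For all sufficiently long chains and every symmetric Hamiltonian,*

$$\max_{O\in\{\sigma_0^x,\sigma_0^y\}}\|O(t)-O'(t)\|_{\rm HS}\ge\sqrt{\frac{1-e^{-ct/\nu^2}}2}.$$

At $t=C\nu^2$ the right-hand side exceeds $1/2$. This time lies in the prethermal window for large $\nu$, and $\|\cdot\|\ge\|\cdot\|_{\rm HS}$. Hence (1.2) is false. Attaining the exponents of Theorem 4.1 requires other examples.

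**Theorem 5.2 (Matching lower bounds).** *In every dimension, each statement below holds for some periodic finite-range $H$ and local $O$ that depend only on $d$. Each holds in all sufficiently large boxes, for every symmetric Hamiltonian.*

*(i) If $t_0\le t\le c\nu^{1/d}$, then $\|O(t)-O'(t)\|\ge c\,t^d/\nu$.*

*(ii) If $t_0\le t\le c\nu^{2/d}$, then some computational basis state $\psi$ satisfies $|\langle\psi|O(t)-O'(t)|\psi\rangle|\ge c\,t^{d/2}/\nu$.*

We describe the examples with several qubits per unit cell. Placing the qubits of each cell along the first axis puts them in the setting of Section 1.1.

### 5.2 Tilted fields

Let $T$ be a set of qubits and $N_T=\sum_{j\in T}Q_j$. Let $D$ be a Hermitian finite-range interaction of bounded local norm whose components commute with $N_T$. For signs $\eta_j$ and large $\omega$, define

$$K=\omega N_T+D+\sum_{j\in T}\eta_j\sigma_j^x,\qquad U=\exp\Big(-\frac{i\theta}2\sum_{j\in T}\eta_j\sigma_j^y\Big),$$

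where $\theta=\arctan(2/\omega)$. Also set $\omega'=\sqrt{\omega^2+4}$. For these Hamiltonians, the product rotation $U$ is the leading part of the dressing.

**Lemma 5.3.** *(i) Let $O$ be local and commute with $N_T$, and put $O_D(t)=e^{itD}Oe^{-itD}$. Then*

$$\|e^{itK}Oe^{-itK}-U^\dagger O_D(t)U\|\le C\big(\omega^{-1}+(1+t)^{d+1}\omega^{-2}\big).$$

*(ii) Suppose that $T$ is the whole system, that $m=|T|\le\omega^2$, and that $D$ annihilates the all-zero state $\Omega$. Let $h$ be the restriction of $D$ to the one-excitation sector $\ell^2(T)$, and view $\eta$ as a vector in that sector. For $t\le\omega^2$ there is a phase $z$ such that*

$$\Big\|z\,Ue^{-itK}\Omega-\Omega-\frac\theta2e^{-it(\omega'+h)}\eta\Big\|\le C\Big(\frac m{\omega^2}+\frac{t\sqrt m}{\omega^3}\Big).$$

We record a consequence of (i). Let $H=D+\sum_{j\in T}\eta_j\sigma_j^x$, and suppose that $N-N_T$ commutes with $D$ and $O$. Then $O(t)=e^{itK}Oe^{-itK}$ with $\omega=\nu$. Conjugation by $\Pi=e^{i\pi N}$ fixes $O'(t)$ and $O_D(t)$, and sends $U$ to $U^\dagger$. Therefore

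$$2\|O(t)-O'(t)\|\ge\|O(t)-\Pi O(t)\Pi\|\ge\|[O_D(t),U^2]\|-\frac C\nu-\frac{C(1+t)^{d+1}}{\nu^2}. \tag{5.1}$$

### 5.3 Product states

**Lemma 5.4 (Focusing).** *Let $t\ge t_0$, and let $h$ be the adjacency matrix of the cube $[-\ell,\ell]^d$ with $\ell\ge Ct$. There are signs $\eta_j$ such that $|(e^{-ith}\eta)(0)|\ge c\,t^{d/2}$.*

*Proof of Theorem 5.2(ii).* Give each cell two qubits, $j$ and $\bar j$, and set

$$H=\sum_{\langle ij\rangle}(\sigma_i^+\sigma_j^-+\sigma_i^-\sigma_j^+)+\sum_j\sigma_{\bar j}^z\sigma_j^x,\qquad O=\sigma_0^-.$$

Let $\psi$ have the unbarred qubits in $\Omega$ and $\sigma_{\bar j}^z=\eta_j$. It is an eigenvector of $N$, so $\langle\psi|O'(t)|\psi\rangle=0$.

The barred qubits do not evolve, and the others evolve under a Hamiltonian $K$ as above. By (3.4) and Duhamel's formula, restricting $K$ to the cube of radius $\ell=\lceil C(t+\log\nu)\rceil$ changes the expectation by at most $1/\nu$. This cube has $m\le C(t^d+\log^d\nu)$ sites. Choose $\eta$ on it by Lemma 5.4. Since $\|U\sigma_0^-U^\dagger-\sigma_0^-\|\le C/\nu$, Lemma 5.3(ii) gives

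$$|\langle\psi|O(t)|\psi\rangle|\ge\frac{c\,t^{d/2}}\nu-C\Big(\frac1\nu+\frac m{\nu^2}+\frac{t\sqrt m}{\nu^3}\Big)\ge\frac{t^{d/2}}{\nu}\Big(c-\frac C{t^{d/2}}-\frac{Ct^{d/2}}\nu-\frac{Ct}{\nu^2}\Big).$$

The last bracket is bounded below by a positive constant when $t_0$ is large and $t/\nu^{2/d}$ is small. ∎

### 5.4 Arbitrary states

Give each cell $j\in\mathbb Z^d$ a data qubit $a_j$ and carrier qubits $c_{j,1},\dots,c_{j,d}$. A carrier of type $i$ hops in direction $e_i$ and applies a CNOT gate as it moves:

$$D^\circ=\sum_{j,i}\sigma^+(c_{j+e_i,i})\,\sigma^-(c_{j,i})\otimes\mathrm{CNOT}(a_j\to a_{j+e_i})+\mathrm{h.c.}$$

Label data basis states by the set of sites with value one, and let $M$ be the number of such sites.

**Lemma 5.5 (Amplification).** *For $t\ge t_0$ and all sufficiently large boxes, there is a carrier state $\varphi$ with the following property. In the state $e^{itD^\circ}(\varphi\otimes|\{0\}\rangle)$, we have $c\,t^d\le M\le Ct^d$ with probability at least $1/2$.*

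*Proof of Theorem 5.2(i).* Encode each $a_j$ in the states $|01\rangle,|10\rangle$ of two qubits. Represent $\sigma^x(a_j)$ by their swap, and $\sigma^z(a_j)$ by $\sigma^z$ on the first qubit. Then $D^\circ$ commutes with $N$.

Add one more qubit $b_j$ per cell. Let $T=\{b_j\}$ and $\Gamma=\prod_j\mathrm{CZ}(a_j,b_j)$, and define

$$D=\Gamma D^\circ\Gamma,\qquad H=D+\sum_j\sigma^x(b_j),\qquad O=\Gamma\sigma^x(a_0)\Gamma.$$

Both $D$ and $O$ commute with $N_T$ and with $N-N_T$, so (5.1) applies. Moreover,

$$\Gamma O_D(t)\Gamma=W:=e^{itD^\circ}\sigma^x(a_0)e^{-itD^\circ},\qquad \Gamma U^2\Gamma=\exp\Big(-i\theta\sum_j\sigma^y(b_j)\sigma^z(a_j)\Big).$$

On the invariant subspace where every $\sigma^y(b_j)=1$, the second operator equals $e^{2i\theta M}$ up to a phase.

The state $\Xi=e^{itD^\circ}(\varphi\otimes|\varnothing\rangle)$ has $M=0$, and $W\Xi$ is the state in Lemma 5.5. When $t^d/\nu$ is small enough,

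$$\|[O_D(t),U^2]\|\ge\|[W,e^{2i\theta M}]\Xi\|=\|(1-e^{2i\theta M})W\Xi\|\ge c\,t^d/\nu.$$

This dominates both error terms in (5.1), since $t\ge t_0$ and $t/\nu\le t^d/\nu$ is small. ∎

### 5.5 Operator growth

The failure of (1.2) does not depend on a solvable or engineered model. Any growth of operator size forces the error to grow. Let $D$ be as in Section 5.2 with $T=\Lambda$, take $O=\sigma_0^z$, and define

$$\mathrm{size}(t)=\sum_P|P|\,|O_D(t)_P|^2.$$

**Proposition 5.6.** *For every box and every $t$, there are signs $\eta_j$ such that $H=D+\sum_j\eta_j\sigma_j^x$ satisfies*

$$\liminf_{\nu\to\infty}\ \nu\inf_{G'}\|O(t)-O'(t)\|\ge\mathrm{size}(t)-C.$$

*Proof.* Put $W=O_D(t)$ and $F_\eta=\sum_j\eta_j\sigma_j^y$. Since $W^2=I$ and $\nu\theta\to2$, (5.1) bounds the left-hand side below by $\|F_\eta-WF_\eta W\|-C$.

Evaluate $F_\eta-WF_\eta W$ in the product state with $\sigma_j^y=\eta_j$, and average over uniform $\eta$. The result is

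$$\sum_j\Big(1-2^{-|\Lambda|}\mathrm{Tr}(\sigma_j^yW\sigma_j^yW)\Big)=2\sum_j\sum_{P:\,P_j\in\{\sigma^x,\sigma^z\}}|W_P|^2.$$

Because $W$ commutes with $e^{i\pi N/2}$, the letters $\sigma^x$ and $\sigma^y$ carry equal total weight at each site. The average is therefore at least $\mathrm{size}(t)$, and some $\eta$ attains it. ∎

## 6 Coherence time of a defect

We return to the experiment of [2]. Place the defect at $k=0$, let $B$ be the ball of Manhattan radius $R$ around it, and take

$$N=Q_k+2\sum_{j\in B\setminus\{k\}}Q_j.$$

The case $R=\infty$, meaning $B=\Lambda$, is the reference model. The initial state $\Phi_+$ has the defect in $(|0\rangle+|1\rangle)/\sqrt2$ and every other qubit in $|0\rangle$. The Ramsey signal is

$$S(t)=\langle\Phi_+|e^{itG}\,2\sigma_k^+\,e^{-itG}|\Phi_+\rangle.$$

Let $T_2(R,\nu)$ be the infimum of the times at which $|S(t)|\le1/2$, over all boxes and all admissible $H$. At such a time, the two quadratures cannot both be within $1/\sqrt8$ of a unit-amplitude oscillation. This is the tolerance of the frequency estimator in [2, Lemma 4.2].

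**Theorem 6.1 (Collapse of coherence).** *Let $q\ge2$, and let $r_0$ exceed a constant depending only on $d$.*

*(i) If $C\le R\le c\nu^{2/d}$, then $T_2(R,\nu)\ge\exp(c\min\{R,n_*\})$.*

*(ii) If $C\nu^{2/d}\le R\le\infty$, then $c\nu^{2/d}\le T_2(R,\nu)\le C\nu^{2/d}$.*

The Hamiltonian used for the upper bound in (ii) depends on $\nu$. On a chain, one fixed periodic Hamiltonian already destroys the signal on the optimal time scale.

**Proposition 6.2.** *Let $d=1$, $R=\infty$, and $H=\sum_j\sigma_{2j-1}^x\sigma_{2j}^z\sigma_{2j+1}^x$. For every $t\ge t_0$,*

$$\limsup_{|\Lambda|\to\infty}|S(t)|\le e^{-ct/\nu^2}.$$

For $R=\infty$, the sectors $N=0$ and $N=1$ are one-dimensional. Every symmetric Hamiltonian therefore predicts $|S(t)|=1$ at all times. Both results are proved in Appendix C.

## Statement on the Use of Artificial Intelligence

This manuscript was written by an AI system. Its proofs have not been independently refereed.

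## References

[1] D. Abanin, W. De Roeck, W. W. Ho, and F. Huveneers, "A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems," *Commun. Math. Phys.* 354, 809 (2017). arXiv:1509.05386.

[2] M. Shin, J. Lee, I. Marvian, and Y. Tong, "Emergent prethermal symmetries for scalable Hamiltonian learning," arXiv:2609.27181 (2026).

[3] V. Giovannetti, S. Lloyd, and L. Maccone, "Quantum metrology," *Phys. Rev. Lett.* 96, 010401 (2006).

[4] Z. Gong, N. Yoshioka, N. Shibata, and R. Hamazaki, "Error bounds for constrained dynamics in gapped quantum systems: Rigorous results and generalizations," *Phys. Rev. A* 101, 052122 (2020). arXiv:2001.03421.

[5] M. Gallone, "On exponentially long prethermalization timescales in isolated quantum systems," arXiv:2604.13781 (2026).

[6] A. W. Glaetzle et al., "Quantum spin lenses in atomic arrays," *Phys. Rev. X* 7, 031049 (2017).

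[7] J.-S. Lee and A. K. Khitrin, "Stimulated wave of polarization in a one-dimensional Ising chain," *Phys. Rev. A* 71, 062338 (2005).

[8] R. P. Feynman, "Quantum mechanical computers," *Optics News* 11, 11 (1985).

[9] P. Calabrese, F. H. L. Essler, and M. Fagotti, "Quantum quench in the transverse-field Ising chain," *Phys. Rev. Lett.* 106, 227203 (2011).

[10] B. Nachtergaele, R. Sims, and A. Young, "Quasi-locality bounds for quantum lattice systems. I," *J. Math. Phys.* 60, 061101 (2019).

[11] E. M. Stein, *Harmonic Analysis*, Princeton University Press (1993), Chapter VIII.

## A Proof of the locality estimates (Section 3)

Let $\mathbb E_X$ be the average over conjugation by Pauli strings on $X$. It is the normalized partial trace over $X$, tensored with the identity.

*Proof of Lemma 3.2.* (i) The operator $\mathbb E_XW$ commutes with $Z_X$. Moreover,

$$\|W-\mathbb E_XW\|\le\sum_{j\in X}\|W-\mathbb E_{\{j\}}W\|\le\sum_{j\in X}\iota_j(W).$$

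(ii) Put $W_u=e^{uA}We^{-uA}$. The Jacobi identity gives

$$\frac d{du}[\sigma_j^\alpha,W_u]=[A,[\sigma_j^\alpha,W_u]]+\sum_{X\ni j}[[\sigma_j^\alpha,A_X],W_u].$$

The first term generates a norm-preserving flow. Applying (i) to the second gives

$$\iota_j(W_u)\le\iota_j(W)+4\int_0^u\sum_{X\ni j}\|A_X\|\sum_{i\in X}\iota_i(W_{u'})\,du'.$$

Sum over $j$, use $\sum_{X\ni i}|X|\,\|A_X\|\le\|A\|_\kappa/\kappa$, and apply Grönwall's inequality. ∎

*Proof of Lemma 3.3.* Let $\Pi_X=\mathrm{id}-\mathbb E_X$ be the projection onto strings that meet $X$. Cyclicity of the partial trace gives $[A_X,W]=\Pi_X[A_X,\Pi_XW]$. If $W'$ contains only strings of weight at most $w'$, then

$$\sum_{|X|=p}\|A_X\|\,\|\Pi_XW'\|_{\rm HS}^2\le w'e^{-\kappa p}\|A\|_\kappa\|W'\|_{\rm HS}^2.$$

The operator $F_p=\sum_{|X|=p}[A_X,W]$ contains only strings of weight at most $w+p$. By Cauchy–Schwarz,

$$\|F_p\|_{\rm HS}^2\le2\sum_{|X|=p}\|A_X\|\,\|\Pi_XF_p\|_{\rm HS}\|\Pi_XW\|_{\rm HS}\le2(w+p)e^{-\kappa p}\|A\|_\kappa\|F_p\|_{\rm HS}\|W\|_{\rm HS}.$$

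Divide by $\|F_p\|_{\rm HS}$ and use $\sum_{p\ge1}(w+p)e^{-\kappa p}\le(w+1)/\kappa^2$. ∎

## B Proof of optimality (Section 5)

### B.1 The Ising chain

Let $G_+$ and $G_-$ be the chains with couplings $\sigma^x\sigma^x$ and $\sigma^y\sigma^y$, in the field $\nu N$. Introduce the Jordan–Wigner operators

$$\gamma_{j,1}=\Big(\prod_{i<j}\sigma_i^z\Big)\sigma_j^x,\qquad \gamma_{j,2}=\Big(\prod_{i<j}\sigma_i^z\Big)\sigma_j^y,\qquad c_j=\frac{\gamma_{j,1}+i\gamma_{j,2}}2.$$

Their Heisenberg equations are

$$i\dot c_j=\nu c_j+c_{j+1}+c_{j-1}\pm(c_{j+1}^\dagger-c_{j-1}^\dagger).$$

These equations are banded and bounded uniformly in the length. The entries of the propagator of $(c,c^\dagger)$ therefore converge to those of the infinite chain. There, the propagator has the Fourier symbol

$$u_\pm(k)=\begin{pmatrix}\alpha&\pm\beta\\ \mp\beta&\bar\alpha\end{pmatrix},\qquad \alpha=\cos Et-i\frac aE\sin Et,\qquad \beta=\frac bE\sin Et,$$

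where $a=\nu+2\cos k$, $b=2\sin k$, and $E=\sqrt{a^2+b^2}$. The function $f=\alpha\beta$ is odd in $k$. Let $f_m$ be its Fourier coefficients.

**Lemma B.1.** *For $t\ge t_0$, we have $\sum_{m\ge1}(m-1)|f_m|^2\ge ct/\nu^2$.*

*Proof.* Write

$$f=\frac b{2E}\Big[\sin2Et-i\frac aE(1-\cos2Et)\Big].$$

We have $E'=-2\nu\sin k/E$ and $E''=O(1)$. The function $b/E$ and its first two derivatives are $O(1/\nu)$. The function $a/E$ lies in $[1/2,1]$ and has bounded first and second derivatives. Thus

$$f'=\frac{b\,tE'}E\Big[\cos2Et-i\frac aE\sin2Et\Big]+O(1/\nu),\qquad f''=O(t^2/\nu).$$

In particular, $|f'|\ge(ct\sin^2k-C)/\nu$. By Parseval's identity,

$$\sum_mm^2|f_m|^2\ge ct^2/\nu^2,\qquad \sum_mm^4|f_m|^2\le Ct^4/\nu^2.$$

Hölder's inequality gives

$$\sum_m|m|\,|f_m|^2\ge\frac{\big(\sum_mm^2|f_m|^2\big)^{3/2}}{\big(\sum_mm^4|f_m|^2\big)^{1/2}}\ge\frac{ct}{\nu^2}.$$

Finally, $|f_{-m}|=|f_m|$ and $\sum_m|f_m|^2\le C/\nu^2$. ∎

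*Proof of Theorem 5.1.* Put $W_\pm=e^{itG_\pm}\sigma_0^xe^{-itG_\pm}$. Conjugation by $e^{i\pi N/2}$ fixes $G'$, sends $G_+$ to $G_-$, and sends $\sigma_0^y$ to $-\sigma_0^x$. By the triangle inequality, the two errors in the theorem sum to at least $\|W_+-W_-\|_{\rm HS}$. It therefore suffices to show that $W=W_+W_-$ satisfies

$$2^{-|\Lambda|}|\mathrm{Tr}\,W|\le e^{-ct/\nu^2}.$$

Let $\mathsf O_\pm$ be the orthogonal matrices that propagate the $\gamma$'s. Conjugation by $\sigma_0^x$ acts on the $\gamma$'s by a diagonal sign matrix $\mathsf S$, which equals $+1$ on sites $j<0$ and $-1$ on sites $j>0$. Hence $W_\pm$ acts by $\mathsf R_\pm=\mathsf O_\pm^{\mathsf T}\mathsf S\,\mathsf O_\pm$, and $W$ acts by $\mathsf R=\mathsf R_-\mathsf R_+$.

On monomials in the $\gamma$'s, conjugation by $W$ acts by the exterior powers of $\mathsf R$. Taking its trace gives $|\mathrm{Tr}\,W|^2=\det(I+\mathsf R)$. If $e^{i\phi_l}$ are the eigenvalues of $\mathsf R$, then

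$$4^{-|\Lambda|}|\mathrm{Tr}\,W|^2=\prod_l|\cos(\phi_l/2)|\le\exp\big(-\|\mathsf R-I\|_{\rm F}^2/8\big),$$

where $\|\cdot\|_{\rm F}$ is the unnormalized Frobenius norm.

We have $\|\mathsf R-I\|_{\rm F}=\|[\mathsf S,\mathsf O_+\mathsf O_-^{\mathsf T}]\|_{\rm F}$. On the infinite chain, in the basis $(c,c^\dagger)$, the matrix $\mathsf O_+\mathsf O_-^{\mathsf T}$ has symbol $u_+u_-^\dagger$. Its upper right entry is $2f$. There are $m-1$ pairs $i<0<j$ at distance $m$, so Fatou's lemma gives

$$\liminf_{|\Lambda|\to\infty}\|\mathsf R-I\|_{\rm F}^2\ge16\sum_{m\ge1}(m-1)|f_m|^2.$$

Lemma B.1 completes the proof. ∎

### B.2 Tilted fields

*Proof of Lemma 5.3.* Up to a scalar, $UKU^\dagger=\omega'N_T+UDU^\dagger$. The interaction $UDU^\dagger-D$ has local norm $O(\theta)$. Its first-order term changes $N_T$ by $\pm1$, so its charge-preserving part is $O(\theta^2)$.

Apply Lemma 3.1 to $UDU^\dagger$ with field $\omega'N_T$. Here $v_0\le C/\omega$. By (3.1), we obtain a unitary $Y'$ such that, up to a scalar,

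$$K':=Y'UKU^\dagger Y'^\dagger=\omega'N_T+D+F+V'.$$

The components of $F$ commute with $N_T$, and

$$\|F\|_0\le C\omega^{-2},\qquad \|V'\|_0\le C\omega^{-4},\qquad \sum_s\|A_s\|_0\le C\omega^{-2},$$

where $A_s$ now denote the generators of $Y'$.

(i) Write

$$e^{itK}Oe^{-itK}=U^\dagger Y'^\dagger e^{itK'}\big(Y'UOU^\dagger Y'^\dagger\big)e^{-itK'}Y'U.$$

Replacing the bracket by $O$ costs $C/\omega$. Dropping $F+V'$ from $K'$ then costs at most

$$\int_0^t\|[F+V',O_D(u)]\|\,du\le C(1+t)^{d+1}/\omega^2,$$

by Lemma 3.2(i) and (3.4). The term $\omega'N_T$ commutes with $D$ and $O$, so it has no effect. Finally, (3.3) gives $\|Y'^\dagger O_D(t)Y'-O_D(t)\|\le C(1+t)^d/\omega^2$.

(ii) Up to a phase, $Ue^{-itK}\Omega=Y'^\dagger e^{-itK'}Y'U\Omega$. Both $\|Y'-I\|$ and $t\|V'\|$ are at most $Cm/\omega^2$. Expanding the product state gives $U\Omega=\Omega+(\theta/2)\eta+O(m\theta^2)$ in norm.

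It remains to remove $F$. The state $\Omega$ is an eigenvector of each $F_X$. After subtracting that eigenvalue, $F_X$ acts on the one-excitation sector within $\ell^2(X)$, with norm at most $2\|F_X\|$. Summing the quadratic forms shows that the shifted $F$ has norm at most $2\|F\|_0$ on this sector. Removing it costs at most $(\theta\sqrt m/2)\cdot2t\|F\|_0\le Ct\sqrt m/\omega^3$. ∎

### B.3 Focusing

*Proof of Lemma 5.4.* Let $h_\infty$ be the adjacency operator of $\mathbb Z^d$. Let $\chi$ have as its Fourier transform the indicator of $[-\pi/3,\pi/3]^d$. Then $\chi(0)=3^{-d}$ and $\|\chi\|_{\ell^2}\le1$.

Van der Corput's lemma [11] bounds $|\int e^{i\phi(k)}dk|$ by $C\lambda^{-1/2}$ on any interval where $|\phi''|\ge\lambda$. Applying it in each coordinate gives $\|e^{-ith_\infty}\chi\|_{\ell^\infty}\le Ct^{-d/2}$.

The Taylor series of $g=e^{-ith}\delta_0$ and $e^{-ith_\infty}\delta_0$ agree through order $\ell$. For $\ell\ge Ct$, these vectors therefore differ in $\ell^2$ by at most $2\sum_{p>\ell}(2dt)^p/p!\le3^{-d}/2$. It follows that

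$$3^{-d}/2\le|\langle e^{-ith_\infty}\chi,g\rangle|\le Ct^{-d/2}\|g\|_{\ell^1}.$$

Since $h$ is real and symmetric, $(e^{-ith}\eta)(0)=\sum_jg_j\eta_j$. Take $\eta$ to be the signs of $\mathrm{Re}\,g$ or of $\mathrm{Im}\,g$. One of these choices gives a sum of modulus at least $\|g\|_{\ell^1}/2$. ∎

### B.4 Amplification

*Proof of Lemma 5.5.* Put $L=\lfloor t/(10^d+3)\rfloor$. We work on $\mathbb Z^d$ with a fixed finite number of carriers and finitely supported data. On this space $D^\circ$ is bounded. Its restrictions to boxes are uniformly bounded and converge strongly. It thus suffices to obtain a probability of at least $3/4$ on $\mathbb Z^d$.

**The lines.** For $1\le i\le d$ and $y\in\{1,\dots,L\}^{i-1}$, place one carrier of type $i$ on the line

$$\{(y,p,0,\dots,0):p\in\mathbb Z\}.$$

Call $i$ the level of this line and the site $p=0$ its base. There are at most $dL^{d-1}$ lines. For $i>1$, the base lies on a line of level $i-1$, at a coordinate between $1$ and $L$.

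For carrier positions $\mathbf p$, define a set $s(\mathbf p)$ level by level. It contains the origin. On each line whose base belongs to $s(\mathbf p)$, it contains the sites with coordinates $1,\dots,p$, where $p$ is the position of that line's carrier. It contains no other sites. Define the isometry

$$\mathcal J|\mathbf p\rangle=|\mathbf p\rangle\otimes|s(\mathbf p)\rangle,$$

and let $h$ be the free hopping Hamiltonian of the carriers.

**Comparison with free motion.** Consider a hop from $p$ to $p+1$. If $p<0$, or if the base is not in $s(\mathbf p)$, the CNOT does nothing and $s(\mathbf p)$ is unchanged. Otherwise the CNOT adds the site $p+1$. This is exactly the change in $s(\mathbf p)$, unless that site is the base of a line whose carrier is already at a positive position. Reverse hops behave in the same way, because CNOT is its own inverse.

Call $\mathbf p$ *bad* if, for some $i$, a carrier of level $i$ is at a position at most $L$ and a carrier of level $i+1$ is at a positive position. We have shown that $D^\circ\mathcal J-\mathcal Jh$ annihilates every configuration that is not bad. Its norm is at most $4dL^{d-1}$. By Duhamel's formula,

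$$\|e^{itD^\circ}\mathcal J\varphi-\mathcal Je^{ith}\varphi\|\le4dL^{d-1}\int_0^t\|\mathbf 1_{\rm bad}\,e^{iuh}\varphi\|\,du. \tag{B.1}$$

**The wave packets.** Fix a unit vector $\chi\in\ell^2(\mathbb Z)$ with smooth Fourier transform supported where $2\sin k\ge3/2$. Let $\varphi$ be the product state in which each carrier of level $i$ has wave function $\chi$, translated to $-10^iL$.

At time $u$, the free amplitude for a displacement $p$ is

$$\int\widehat\chi(k)\,e^{i(kp+2u\cos k)}\,\frac{dk}{2\pi}.$$

If $p\notin[u-L,3u+L]$, the derivative of the phase has modulus at least $c(|p|+u+L)$ on the support of $\widehat\chi$. Repeated integration by parts bounds the amplitude by $C_n(|p|+u+L)^{-n}$ for every $n$. Consequently, at each time $u$, every carrier of level $i$ satisfies

$$u-L\le p+10^iL\le3u+L, \tag{B.2}$$

except with a total probability that decays faster than every power of $L$, uniformly in $u$.

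Under (B.2), a carrier of level $i$ can have $p\le L$ only if $u\le(10^i+2)L$. A carrier of level $i+1$ can have $p\ge1$ only if $u>(10^{i+1}-1)L/3$. These conditions are incompatible, so (B.1) tends to zero as $L\to\infty$.

At $u=0$, (B.2) implies $s(\mathbf p)=\{0\}$. Thus $\mathcal J\varphi-\varphi\otimes|\{0\}\rangle$ also tends to zero. At $u=t$, (B.2) places every carrier between $L$ and $3t+L$. Then $s(\mathbf p)$ contains $\{1,\dots,L\}^d$ and has at most $1+dL^{d-1}(3t+L)$ elements. This proves the lemma. ∎

## C Proof of the coherence bounds (Section 6)

*Proof of Theorem 6.1.* **Lower bounds.** Let $\widehat S(t)$ be the signal generated by $\widehat G$. The proof of [2, Theorem 4.1] shows that, whenever $R\ge(n+1)r_0$ for an integer $n\ge0$,

$$|\widehat S(t)-e^{i(\nu+2F)t}|\le Ct\,2^{-n}$$

for a real number $F$ independent of $t$. For $R=\infty$ we have $|\widehat S(t)|=1$. Since $\Phi_+$ is a product state, Theorem 4.1 gives

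$$|S(t)|\ge1-C\Big(\frac{\sqrt{m_t}}\nu+t\,m_t(2/3)^{n_*}+t\,2^{-R/r_0}\Big).$$

For (i), use $m_t\le(2R+1)^d$. For the lower bound in (ii), use $m_t\le(1+t)^d$. In each case the right-hand side exceeds $1/2$ up to the stated time.

**Upper bound: one bath.** Set $t_1=\delta\nu^{2/d}$, with $\delta>0$ to be chosen. Let $T$ be the cube of radius $\lceil Ct_1\rceil$, with $m$ sites, and choose $\eta$ by Lemma 5.4 at time $t_1$. For $b\in\{0,1\}$, define

$$K_b=2\nu N_T+\sum_{\langle ij\rangle}(\sigma_i^+\sigma_j^-+\sigma_i^-\sigma_j^+)+b\,Q_0+\sum_j\eta_j\sigma_j^x.$$

Here $0$ denotes the center of the cube. The one-excitation operators in Lemma 5.3 are the adjacency matrix $h_0$ and $h_1=h_0+|\delta_0\rangle\langle\delta_0|$. All constants in this step depend only on $d$.

The vector $\zeta(u)=e^{iuh_1}e^{-iuh_0}\eta$ satisfies

$$\|\zeta'(t_1)\|=|(e^{-it_1h_0}\eta)(0)|\ge c\sqrt m,\qquad \|\zeta''(u)\|\le C\sqrt m.$$

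For a small constant $u_0$, Taylor's theorem gives $\|\zeta(t_1+u_0)-\zeta(t_1)\|\ge2c_1\sqrt m$ with $c_1>0$. Hence $\|\zeta(t)-\eta\|\ge c_1\sqrt m$ at one of the times $t\in\{t_1,t_1+u_0\}$. Fix that time.

The vectors $g_b=(\theta/2)e^{-it(\omega'+h_b)}\eta$ have norm $\xi=\theta\sqrt m/2=\Theta(\delta^{d/2})$, and their distance is at least $c_1\xi$. If $\xi\le1$, then for every phase $z$,

$$\|(\Omega+g_1)-z(\Omega+g_0)\|\ge\max\{|1-z|,\ c_1\xi-|1-z|\}\ge c_1\xi/2.$$

The error in Lemma 5.3(ii) is at most $C\xi(\xi+\delta)$. Fix $\delta$ so small that this is at most $c_1\xi/8$. The unit vectors $e^{-itK_b}\Omega$ then remain at distance at least $c_1\xi/4$ after any change of phase. Therefore

$$|\langle\Omega|e^{itK_1}e^{-itK_0}|\Omega\rangle|\le1-c_2,$$

where $c_2>0$ depends only on $d$.

**Upper bound: several baths.** Choose an integer $p$ with $(1-c_2)^p\le1/2$. Embed $p$ copies of the cube, placing site $y$ of copy $i$ at $(p+1)y+ie_1$ for $1\le i\le p$. These copies are disjoint and avoid the defect. They lie in $B$ when $R\ge C\nu^{2/d}$.

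Let $H$ consist of the hopping and transverse terms of each copy, together with the couplings $Q_k(Q_{ie_1}-1/2)$. It is admissible for $q=2$ and $r_0=p+1$. Since $Q_k$ is conserved, the copies evolve independently in each branch of the defect. Hence

$$|S(t)|=|\langle\Omega|e^{itK_1}e^{-itK_0}|\Omega\rangle|^p\le1/2,$$

at a time $t\le C\nu^{2/d}$. ∎

*Proof of Proposition 6.2.* Every $\sigma_{2j}^z$ is conserved. With the defect in $|0\rangle$, the odd qubits evolve under the Ising Hamiltonian $K_0$ of Appendix B.1, with $2\nu$ in place of $\nu$. With the defect in $|1\rangle$, the central bond changes sign. The Hamiltonian is then $PK_0P$, where $P$ is the product of $\sigma^z$ over the odd sites to the left of the defect. As $P\Omega=\Omega$,

$$|S(t)|=|\langle\Omega|e^{itK_0}Pe^{-itK_0}|\Omega\rangle|.$$

The state $e^{-itK_0}\Omega$ is a pure Gaussian state. Its covariance matrix $\mathsf C_{ab}=\frac i2\langle[\gamma_a,\gamma_b]\rangle$ is therefore real, antisymmetric, and orthogonal. Split it into left and right blocks. Wick's theorem gives $|S(t)|=|\mathrm{Pf}\,\mathsf C_{LL}|$, so

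$$|S(t)|^4=\det(I-\mathsf C_{RL}^{\mathsf T}\mathsf C_{RL})\le\exp\big(-\|\mathsf C_{RL}\|_{\rm F}^2\big)\le\exp\Big(-4\sum_{i\text{ left},\ j\text{ right}}|\langle c_ic_j\rangle|^2\Big).$$

On the infinite chain, $\langle c_ic_j\rangle$ has symbol $\alpha(k)\beta(-k)=-f(k)$. By Fatou's lemma, the last sum has limit inferior at least $\sum_{m\ge1}m|f_m|^2$. Lemma B.1 completes the proof. ∎
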